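# Sharp spectral and GMRES bounds for block α-circulant preconditioning of Crank–Nicolson all-at-once systems with time-dependent coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the block α-circulant preconditioner for Crank–Nicolson all-at-once systems whose spatial matrices depend on time. The preconditioner uses one negative semi-definite reference matrix. We assume that the spatial matrices are uniformly coercive, and their deviations from the reference uniformly bounded, relative to the Hermitian part of the reference. A further condition on the first time step can be enforced by one spatial solve. Normality, commutativity, smoothness in time and small variation are not required. For every fixed $\alpha\in(0,1)$ we find the exact eigenvalue region of this class, and we prove that GMRES in a discrete parabolic inner product converges at a mesh-independent rate. For spatial matrices $d(t)A$ with $A$ sectorial, we prove such a rate for right preconditioning in the Euclidean norm when $\alpha=O(\sqrt\tau)$, where $\tau$ is the time step. Under this choice of $\alpha$, for symmetric $A$ and continuous non-constant $d>0$, we compute the exact asymptotic worst-case factor. Its minimum over the reference value of $d$ is $\cos\bigl(\pi/(1+\sqrt\kappa)\bigr)$, where $\kappa=\max d/\min d$. If $A$ is only required to be normal and negative definite, no mesh-independent rate exists for any such $d$.

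## 1. Introduction

Many models of diffusion, transport and option pricing have the form
$$
\partial_tu=\mathcal L(t)u+f\quad\text{in }\Omega\times(0,T],\qquad u(\cdot,0)=u_0, \tag{1.1}
$$
where the coefficients of the spatial operator $\mathcal L(t)$ may vary in time. An all-at-once (AaO) method collects all time levels of a discretization in one linear system. A preconditioner that is diagonalizable in time then gives a parallel-in-time (PinT) solver.

For time-independent $\mathcal L$, the block circulant preconditioner of McDonald, Pestana and Wathen [2] and its α-circulant generalization [3, 4, 5] are well understood. Wu, Zhou and Zhou [6] obtained mesh-independent spectral bounds for all stable one-step methods. Lin, Li and Hon [7] recently gave a GMRES theory for block lower triangular Toeplitz systems and sufficiently small $\alpha$.

Our starting point is the analysis of the Crank–Nicolson (C-N) scheme by Zhao, Li, Gu and Oosterlee [1]. For a constant, diagonalizable, negative semi-definite spatial matrix, their Theorem 3.1 places the eigenvalues of the preconditioned matrix in
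$$
\Omega_\alpha=\Bigl\{z:\ \tfrac1{1+\alpha}\le|z|\le\tfrac1{1-\alpha},\ \Re z>0\Bigr\}.
$$
If the matrix is also normal and $\alpha<\delta\sqrt{\tau/T}$ with $\delta<1/2$, their Theorem 4.2 gives the factor $2\sqrt{\delta(1-\delta)}$ for left-preconditioned restarted GMRES. They also applied a time-averaged preconditioner to operators $d(t)\mathcal L$, observed mesh-independent iteration counts, and left the analysis of this case open.

Time averaging was proposed by Gander and Halpern [8]; see [9, 11] for related experiments. The difficulty is that the system is no longer block Toeplitz and differs from the preconditioner at every time level. The closest estimate we know is due to Čaklović [10], for collocation methods. As reported in [11, Eq. (23)], it gives a factor of the form $(cKT+\alpha)/(1-\alpha)$, where $K$ is the Lipschitz constant of the deviation from the reference operator. For a time-dependent diffusion coefficient, $K$ grows like the inverse square of the spatial mesh size. Neumüller and Smears [12] obtained robust bounds for self-adjoint time-dependent operators, but for implicit Euler and a different, symmetric formulation.

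In this paper we extend the eigenvalue bound and the mesh-independent GMRES estimate of [1] to time-dependent coefficients of arbitrary contrast. The hypotheses are stated in Section 3.

1. Under Assumptions 1 and 2, and for every $\alpha\in(0,1)$, the eigenvalues lie in an explicit union of discs $\Sigma_\alpha$. No smaller closed set works for this class (Theorem 3.1).
2. Under the same assumptions, GMRES in a discrete parabolic inner product converges at a mesh-independent rate $\rho(\Sigma_\alpha)<1$, up to an arbitrarily small loss. So does GMRES($m$) once $m$ exceeds a mesh-independent number (Theorem 4.1). The rate is optimal when the set in Assumption 2 is convex (Theorem 5.1).
3. For matrices $d(t)A$ with $A$ sectorial, including the time-averaged preconditioner of [1], we prove a Euclidean estimate for right preconditioning. It is mesh-independent if $\alpha=O(\sqrt\tau)$. For unrestarted GMRES it is also mesh-independent for any fixed $\alpha$ when the source term and the initial guess vanish (Theorem 4.2).
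4. For each positive, continuous, non-constant $d$ and $\alpha=O(\sqrt\tau)$, we determine the exact asymptotic worst-case factor over sectorial $A$. We also show that the sector condition cannot be dropped (Theorem 5.2).

The main tool is an energy estimate for the resolvent. It combines the classical energy method for parabolic equations with the head–tail coupled recurrence used in [5, 6].

Section 2 sets up the AaO system. Section 3 contains the preconditioner and its spectral analysis, and Section 4 the GMRES estimates. Section 5 proves the lower bounds and gives examples. Section 6 concludes.

## 2. The C-N scheme and the AaO system

### 2.1. The scheme

Let $N\ge2$ and $\tau=T/N$, and let $A_n\in\mathbb C^{N_x\times N_x}$ discretize $\mathcal L((n-\frac12)\tau)$. The C-N scheme is
$$
u^n-u^{n-1}=\tfrac\tau2A_n(u^n+u^{n-1})+\tau f^{n-1/2},\qquad n=1,\dots,N. \tag{2.1}
$$
An unmarked norm is the Euclidean norm. A matrix $A$ is negative semi-definite if $\Re\,x^*Ax\le0$ for all $x$.

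### 2.2. The AaO system

Put $L_n=-\frac\tau2A_n$. For a block vector $\mathbf u=(u^1,\dots,u^N)$, write $s^n=u^n+u^{n-1}$ for $n\ge2$. Then (2.1) reads $\mathcal M\mathbf u=\mathbf b$, where
$$
(\mathcal M\mathbf u)^1=(I+L_1)u^1,\qquad(\mathcal M\mathbf u)^n=u^n-u^{n-1}+L_ns^n\quad(n\ge2). \tag{2.2}
$$
The right-hand side has blocks $b^1=(I-L_1)u^0+\tau f^{1/2}$ and $b^n=\tau f^{n-1/2}$ for $n\ge2$.

## 3. The PinT preconditioner and its spectral analysis

Fix a reference matrix $\bar A$, for instance the mean of the $A_n$, and put
$$
L=-\tfrac\tau2\bar A,\qquad H=\tfrac12(L+L^*),\qquad B_n=L_n-L,\qquad X=(I+L)^{-1}(I+L_1).
$$

**Assumption 1.** The matrix $\bar A$ is negative semi-definite. There is a compact convex set $W$ with $0\in W\subset\{\Re w>-1\}$ such that
$$
x^*B_nx\in(x^*Hx)\,W\qquad\text{for all }x\in\mathbb C^{N_x},\ n=2,\dots,N.
$$

**Assumption 2.** The numerical range of $X$ lies in a compact connected set $\Lambda$ with $1\in\Lambda\subset\{\Re z>0\}$.

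Write $\gamma=\max_{w\in W}|w|$. Assumption 1 expresses uniform coercivity and boundedness, and $\gamma$ may be arbitrarily large.

**Remark 1.** Assumption 2 can be enforced whenever the first step of (2.1) is uniquely solvable. Multiply the first block equation by $(I+L)(I+L_1)^{-1}$. This costs one spatial solve, leaves the solution unchanged, and replaces $L_1$ by $L$ in $\mathcal M$. Then $X=I$ and we may take $\Lambda=\{1\}$.

The time-dependent problems considered in [1] have the following product form. We shall see that they need no such modification.

**Assumption 3.** We have $A_n=d_nA$ and $\bar A=\bar dA$, where $\bar d>0$ and $\delta_n:=d_n/\bar d\in[a,b]$ with $0<a\le1\le b$. The numerical range of $-A$ lies in the sector $S_\theta=\{re^{i\varphi}:r\ge0,\ |\varphi|\le\theta\}$ for some $\theta\in[0,\pi/2)$.

### 3.1. The preconditioner

For $\alpha\in(0,1)$, the preconditioner of [1] with spatial matrix $\bar A$ is given by
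$$
(\mathcal P_\alpha\mathbf u)^1=(I+L)u^1-\alpha(I-L)u^N,\qquad(\mathcal P_\alpha\mathbf u)^n=u^n-u^{n-1}+Ls^n\quad(n\ge2). \tag{3.1}
$$
Since $H\succeq0$, we have $\|(I+L)x\|\ge\max\{\|x\|,\|(I-L)x\|\}$. Hence $(I+L)^{-1}$ and $J=(I+L)^{-1}(I-L)$ are contractions.

Let $Z_\alpha$ be the $N\times N$ lower shift matrix with $\alpha$ added in the top right corner. Then
$$
\mathcal P_\alpha=\bigl(I\otimes(I+L)\bigr)(I-Z_\alpha\otimes J),\qquad\|Z_\alpha\|\le1,\qquad Z_\alpha^N=\alpha I. \tag{3.2}
$$
Summing the Neumann series shows that $\mathcal P_\alpha$ is invertible and $\|\mathcal P_\alpha^{-1}\|\le N/(1-\alpha)$. As in [1], its inverse is applied by two scaled FFTs in time and $N$ independent spatial solves.

We study $\mathcal T=\mathcal M\mathcal P_\alpha^{-1}$, which is similar to $\mathcal P_\alpha^{-1}\mathcal M$. Residuals are measured in the Euclidean norm or in the inner product norm
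$$
\|\mathbf g\|_*^2=\|(I+L)^{-1}g^1\|^2+\sum_{n=2}^N(g^n)^*G^{-1}g^n,\qquad G=\tfrac1NI+H. \tag{3.3}
$$
This is a discrete version of the usual norm of the data of a parabolic problem: $L^2$ for the initial value and $L^2(0,T;H^{-1})$ for the source. It is evaluated by independent spatial solves at the different time levels.

### 3.2. The spectrum

Let $D[y,z]$ be the closed disc whose diameter is the segment from $y$ to $z$. Define
$$
F(W)=\bigcup_{w\in W}D[1,1+w],\qquad\mathbb D_\alpha=\{z:|z-1|\le\alpha|z|\}=D\bigl[\tfrac1{1+\alpha},\tfrac1{1-\alpha}\bigr],
$$
and
$$
\Sigma_\alpha=F(W)\cup\{\nu z:\nu\in\Lambda,\ z\in\mathbb D_\alpha\}. \tag{3.4}
$$
The set $\Sigma_\alpha$ is compact and connected, contains $1$, and increases with $\alpha$. For $\lambda\ne1$ write $\zeta=1/(\lambda-1)$. Then $\lambda\in D[1,1+w]$ if and only if $\Re(\zeta w)\ge1$. Therefore $\lambda\notin\Sigma_\alpha$ if and only if
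$$
\eta:=1-\max_{w\in W}\Re(\zeta w)>0\quad\text{and}\quad\alpha|\lambda|<\Delta:=\operatorname{dist}(\lambda,\Lambda). \tag{3.5}
$$
Note that $\eta\le1$.

For real $\lambda\le0$ we have $\zeta\in[-1,0)$ and $\Delta>|\lambda|$, so (3.5) holds. Thus **$\Sigma_\alpha$ does not meet $(-\infty,0]$**, whatever the contrast and the value of $\alpha$.

**Lemma 3.1.** *Assumption 3 implies Assumptions 1 and 2, with*
$$
W_\theta=\operatorname{conv}\{(\delta-1)(1\pm i\tan\theta):\delta\in\{a,b\}\},\qquad
\Lambda_\theta=\begin{cases}[a,b],&\theta=0,\\ D[a,1]\cup D[1,b],&\theta>0.\end{cases}
$$
*The set $F(W_\theta)$ contains $\Lambda_\theta$ and is the union of the discs $D[1,1+w]$ over the four listed points $w$.*

*Proof.* We have $x^*B_nx=(\delta_n-1)(1+it)\,x^*Hx$ for some $|t|\le\tan\theta$, and $(\delta_n-1)(1+it)\in W_\theta$. Next, $X=I+(\delta_1-1)(I-J)/2$ with $\|J\|\le1$. So the numerical range of $X$ lies in $D[1,\delta_1]$, and it is real if $\theta=0$, since $A$ is then Hermitian. Finally, $a-1$ and $b-1$ belong to $W_\theta$, and $\Re(\zeta w)$ attains its maximum over $W_\theta$ at a listed point. ∎

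The next lemma is the central estimate. The eigenvalue equation is itself a C-N scheme, with spatial matrices $L-\zeta B_n$, and this scheme is dissipative when $\eta>0$.

**Lemma 3.2.** *Let Assumptions 1 and 2 hold and let $\lambda\notin\Sigma_\alpha$. Put $q=\alpha|\lambda|/\Delta<1$ and $c=3/(\sqrt\eta\,(1-q))$. Suppose that $(\lambda\mathcal P_\alpha-\mathcal M)\mathbf u=\mathbf g$, and set*
$$
U=\max_{1\le n\le N}\|u^n\|,\qquad V^2=\sum_{n=2}^N(s^n)^*Hs^n.
$$
*Then*
$$
V+2U\le\bigl(c^2|\zeta|+2c/\Delta\bigr)\|\mathbf g\|_*. \tag{3.6}
$$

*Proof.* With $\hat g=(I+L)^{-1}g^1$, the equations are
$$
(\lambda I-X)u^1=\alpha\lambda Ju^N+\hat g,\qquad u^n-u^{n-1}+(L-\zeta B_n)s^n=\zeta g^n\quad(n\ge2). \tag{3.7}
$$
Assumption 2 gives $\|(\lambda I-X)x\|\ge\Delta\|x\|$ for all $x$. Hence
$$
\|u^1\|\le q\|u^N\|+\|\hat g\|/\Delta. \tag{3.8}
$$
Multiply the $n$th equation by $(s^n)^*$ and take real parts. Assumption 1 yields
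$$
\|u^n\|^2-\|u^{n-1}\|^2+\eta\,(s^n)^*Hs^n\le|\zeta|\,|(s^n)^*g^n|. \tag{3.9}
$$

Put $Y=V+2U$ and $\Theta=|\zeta|\,\|\mathbf g\|_*Y$. Since $\sum_{n\ge2}(s^n)^*Gs^n\le V^2+4U^2\le Y^2$, the Cauchy–Schwarz inequality bounds the sum of the right-hand sides of (3.9) by $\Theta$. Summing (3.9) up to each index therefore gives
$$
\max\{U,\sqrt\eta\,V\}\le\|u^1\|+\sqrt\Theta .
$$
Inserting this in (3.8), we obtain
$$
(1-q)\bigl(\|u^1\|+\sqrt\Theta\bigr)\le\sqrt\Theta+\|\hat g\|/\Delta .
$$
As $\eta\le1$, it follows that
$$
Y\le c\sqrt\Theta+c\|\hat g\|/\Delta\le\tfrac12Y+\tfrac12c^2|\zeta|\,\|\mathbf g\|_*+c\|\mathbf g\|_*/\Delta .
$$
This is (3.6). ∎

We call a problem *scalar* if $N_x=1$.

**Lemma 3.3.** *There is a dense subset $S$ of $\Sigma_\alpha$ with the following property. For each $\lambda_0\in S$ there are scalar problems, one for each large $N$, which satisfy Assumptions 1 and 2 and have eigenvalues $\lambda_N$ of $\mathcal T$ tending to $\lambda_0$.*

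*Proof.* Given $h\ge0$, $y\in\mathbb R$, $w\in W$ and $\nu\in\Lambda$, take
$$
L=\mu=\frac{h+iy}{2N},\qquad L_1=\nu(1+\mu)-1,\qquad L_n=\mu+w\,\Re\mu\quad(n\ge2).
$$
Both assumptions hold, with $X=\nu$. Put $\phi(z)=(1-z)/(1+z)$. By (3.7), for large $N$ the eigenvalues in a given compact subset of $\mathbb C\setminus\{1\}$ are the zeros of
$$
\psi_N(\lambda)=\lambda-\nu-\alpha\lambda\,\phi(\mu)\,\phi(\mu-\zeta w\,\Re\mu)^{N-1}.
$$
Locally uniformly in $\mathbb C\setminus\{1\}$, these functions converge to
$$
\psi(\lambda)=\lambda-\nu-\alpha\lambda\,e^{h(\zeta w-1)-iy}.
$$
Since $\psi(0)\ne0$, Hurwitz's theorem shows that every zero of $\psi$ is a limit of eigenvalues. We now choose the parameters so that $\psi(\lambda_0)=0$, for points $\lambda_0\ne1$ of two types.

*Type 1:* $\operatorname{dist}(\lambda_0,\Lambda)\le\alpha|\lambda_0|$. There is $\nu\in\Lambda$ with $0<|\lambda_0-\nu|\le\alpha|\lambda_0|$. Indeed, if $\lambda_0\in\Lambda$, then $\lambda_0$ is not isolated in the connected set $\Lambda\ni1$. Take $w=0$ and solve $e^{-h-iy}=(\lambda_0-\nu)/(\alpha\lambda_0)$.

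*Type 2:* $\lambda_0$ is not of type 1, and $\Re\bigl(w/(\lambda_0-1)\bigr)>1$ for some $w\in W$. Then $|\lambda_0-1|>\alpha|\lambda_0|>0$. Take this $w$ and $\nu=1$. Choose $h>0$ so that $\lambda_0-1$ and the last term of $\psi(\lambda_0)$ have equal moduli, and then choose $y$ to match their arguments.

The points of these two types are dense in $\Sigma_\alpha$. ∎

**Theorem 3.1.** *Let Assumptions 1 and 2 hold and let $\alpha\in(0,1)$. Then $\mathcal M$ is invertible and all eigenvalues of $\mathcal P_\alpha^{-1}\mathcal M$ lie in $\Sigma_\alpha$. For $\lambda\notin\Sigma_\alpha$,*
$$
\|(\lambda I-\mathcal T)^{-1}\|_*\le K(\lambda):=|\zeta|+(1+2\gamma|\zeta|)\bigl(c^2|\zeta|+2c/\Delta\bigr). \tag{3.10}
$$
*Moreover, $\Sigma_\alpha$ is the smallest closed set containing these eigenvalues for all problems that satisfy the two assumptions.*

*Proof.* By Lemma 3.2, $\lambda\mathcal P_\alpha-\mathcal M$ is injective for $\lambda\notin\Sigma_\alpha$, and in particular for $\lambda=0$. Minimality follows from Lemma 3.3.

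In the notation of Lemma 3.2 we have $(\lambda I-\mathcal T)^{-1}\mathbf g=\mathcal P_\alpha\mathbf u$. By (3.1) and (3.7),
$$
(I+L)^{-1}(\mathcal P_\alpha\mathbf u)^1=u^1-\alpha Ju^N,\qquad(\mathcal P_\alpha\mathbf u)^n=\zeta g^n+\zeta B_ns^n\quad(n\ge2). \tag{3.11}
$$
Polarization of the inequality $|x^*B_nx|\le\gamma\,x^*Hx$ gives $|y^*B_nx|\le\gamma(x^*Hx+y^*Hy)$. Replacing $(x,y)$ by $(tx,y/t)$ and optimizing over $t>0$, we get
$$
|y^*B_nx|\le2\gamma\,(x^*Hx)^{1/2}(y^*Hy)^{1/2}.
$$
Since $H\preceq G$, this implies
$$
\|G^{-1/2}B_nx\|\le2\gamma\,(x^*Hx)^{1/2}. \tag{3.12}
$$
Hence $\|\mathcal P_\alpha\mathbf u\|_*\le2U+|\zeta|\,\|\mathbf g\|_*+2\gamma|\zeta|V$, and (3.10) follows from (3.6). ∎

The bound $K$ is continuous outside $\Sigma_\alpha$ and nondecreasing in $\alpha$. It does not involve $N$, $N_x$ or $T$.

**Remark 2.** If $A_n=\bar A$ for all $n$, we may take $W=\{0\}$ and $\Lambda=\{1\}$. Then $\Sigma_\alpha=\mathbb D_\alpha\subset\Omega_\alpha$, which recovers the inclusion in [1, Theorem 3.1]. In this special case the disc already follows from the known eigenvalue formula; see [1, Lemma 3.1] and [6].

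## 4. Convergence rate of preconditioned GMRES

Call a set $\Sigma$ *admissible* if it is compact and connected, has more than one point, and does not meet $(-\infty,0]$. Let $\Phi$ map the unbounded component of its complement conformally onto $\{|z|>1\}$, with $\Phi(\infty)=\infty$. Define
$$
\rho(\Sigma)=\frac1{|\Phi(0)|}<1 .
$$
For example, $\rho(\mathbb D_\alpha)=\alpha$. For any set $S\subset\mathbb C$, put
$$
E_k(S)=\inf_{\deg p\le k,\ p(0)=1}\ \sup_{z\in S}|p(z)|.
$$
The following lemma is classical; see [13] for background.

**Lemma 4.1.** *Let $\Sigma$ be admissible, $\rho=\rho(\Sigma)$ and $\varepsilon>0$.*

*(i) $E_k(\Sigma)\ge\rho^k$ for all $k$.*

*(ii) There are a smooth Jordan curve $\Gamma$ with $\Sigma$ in its interior, a constant $C$, and polynomials $p_k$ with $\deg p_k\le k$ and $p_k(0)=1$, such that $|p_k|\le C(\rho+\varepsilon)^k$ on $\Gamma$. Every admissible $\Sigma'$ inside $\Gamma$ satisfies $\rho(\Sigma')\le\rho+\varepsilon$.*

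*Proof.* Part (i) is the maximum principle for $p/\Phi^k$.

For (ii), choose $1<r<R<1/\rho$ with $R\rho\le\rho+\varepsilon$, and let $\Gamma=\{|\Phi|=R\}$. Let $F_k$ be the polynomial part of $\Phi^k$ at infinity. For $z\in\Gamma\cup\{0\}$,
$$
F_k(z)-\Phi(z)^k=\frac1{2\pi i}\oint_{|\Phi|=r}\frac{\Phi(t)^k}{t-z}\,dt=O(r^k).
$$
Take $p_k=F_k/F_k(0)$ for large $k$, and $p_k=1$ for the remaining $k$. The last claim follows from (i) and the maximum principle for $p_k$. ∎

Let $\mathbf r_k$ be the residual after $k$ steps of right-preconditioned GMRES. It minimizes the chosen norm of $p(\mathcal T)\mathbf r_0$ over all $p$ with $\deg p\le k$ and $p(0)=1$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Fix $\alpha_0\in(0,1)$ and $\varepsilon>0$, and put $\rho=\rho(\Sigma_{\alpha_0})<1$. There are constants $C$ and $m_0$, depending only on $W,\Lambda,\alpha_0,\varepsilon$, such that the following holds for every $\alpha\in(0,\alpha_0]$ and every $\mathbf r_0$. Right-preconditioned GMRES in the inner product of (3.3) satisfies*
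$$
\|\mathbf r_k\|_*\le C(\rho+\varepsilon)^k\|\mathbf r_0\|_* . \tag{4.1}
$$
*For $m\ge m_0$, the residual after $j$ cycles of GMRES($m$) in this inner product satisfies $\|\mathbf r_{jm}\|_*\le(\rho+\varepsilon)^{jm}\|\mathbf r_0\|_*$.*

*Proof.* Take $\Gamma$ and $p_k$ from Lemma 4.1 for $\Sigma_{\alpha_0}$. By Theorem 3.1,
$$
p_k(\mathcal T)=\frac1{2\pi i}\oint_\Gamma p_k(\lambda)(\lambda I-\mathcal T)^{-1}\,d\lambda. \tag{4.2}
$$
On $\Gamma$ the resolvent norm is at most $\max_\Gamma K$, with $K$ evaluated at $\alpha_0$. Thus $\|p_k(\mathcal T)\|_*\le C(\rho+\varepsilon)^k$, which proves (4.1).

For restarts, apply (4.1) with $\varepsilon/2$ to each cycle. Choose $m_0$ so that $C(\rho+\varepsilon/2)^m\le(\rho+\varepsilon)^m$ for all $m\ge m_0$. ∎

Lemma 3.2 with $\lambda=0$ shows that $\|\mathbf r_k\|_*$ bounds the largest error over all time levels, with a mesh-independent constant.

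**Remark 3 (other norms).** We have $N^{-1/2}\|\mathbf g\|_*\le\|\mathbf g\|\le(1+\|L\|)\|\mathbf g\|_*$. So right-preconditioned Euclidean GMRES satisfies (4.1) in the Euclidean norm, with $C$ multiplied by $\sqrt N(1+\|L\|)$. For left preconditioning, multiply further by $\|\mathcal P_\alpha\|\,\|\mathcal P_\alpha^{-1}\|\le2N(1+\|L\|)/(1-\alpha)$. In both cases the rate is unchanged, and the bound on the iteration count grows by a term logarithmic in $N$ and $1+\|L\|$.

**Remark 4 (short restarts).** Fix $\mathbf u$ in Lemma 3.2 and let $\lambda\to\infty$. This gives $V+2U\le15(1-\alpha)^{-2}\|\mathcal P_\alpha\mathbf u\|_*$. By (3.12),
$$
\|(\mathcal M-\mathcal P_\alpha)\mathbf u\|_*\le(\|X-I\|+\alpha)U+2\gamma V .
$$
Consequently
$$
\|\mathcal T-I\|_*\le\frac{15\,(2\gamma+\|X-I\|+\alpha)}{(1-\alpha)^2}.
$$
When the right-hand side is less than $1$, it bounds the reduction per step, over complete cycles, for every restart length $m\ge1$. No relation between $\alpha$ and $\tau$ is needed.

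For coefficients of product form we can bound the Euclidean residual directly. We use the theorem of Crouzeix and Palencia [14]: if $\mathcal F=[f_{ij}]$ is a matrix-valued rational function without poles in the numerical range of a matrix $L$, then
$$
\|[f_{ij}(L)]\|\le(1+\sqrt2)\max_\mu\|\mathcal F(\mu)\|, \tag{4.3}
$$
where $\mu$ runs over that numerical range. Below, $\|\mathbf g\|_1=\sum_n\|g^n\|$.

**Theorem 4.2.** *Let Assumption 3 hold, and form $\Sigma_{\alpha_0}$ from $W_\theta$ and $\Lambda_\theta$. Fix $\alpha_0\in(0,1)$ and $\varepsilon>0$, and put $\rho=\rho(\Sigma_{\alpha_0})<1$. There is a constant $C=C(a,b,\theta,\alpha_0,\varepsilon)$ such that, for every $\alpha\in(0,\alpha_0]$, right-preconditioned Euclidean GMRES satisfies*
$$
\|\mathbf r_k\|\le C(\rho+\varepsilon)^k\min\bigl\{(1+\alpha\sqrt N)\|\mathbf r_0\|,\ \|\mathbf r_0\|_1\bigr\}. \tag{4.4}
$$

*Proof.* Take $\Gamma$ and $p_k$ as in (4.2). For $\lambda\in\Gamma$, the numbers $\eta$, $\Delta$ and $1-q$ are bounded below, $|\zeta|$ is bounded above, and $q\le C\alpha$. Here and below, $C$ depends only on the stated parameters.

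*Scalar problems.* Let $L=\mu\in S_\theta$ and $L_n=\delta_n\mu$, and denote the preconditioned matrix by $\mathcal T(\mu)$. Lemma 3.1 applies to this problem. Let $\mathbf u$ solve (3.7), and put
$$
h=\Re\mu\ge|\mu|\cos\theta,\qquad\mu_n=\mu-\zeta B_n,\qquad Q=\|\mathbf g\|+\alpha\|\mathbf g\|_1 .
$$
Since $\Re\mu_n\ge\eta h$, we have $|1-\mu_n|\le|1+\mu_n|$ and $|1+\mu_n|\ge\eta\cos\theta\,(1+|\mu|)$. The recurrence $(1+\mu_n)u^n=(1-\mu_n)u^{n-1}+\zeta g^n$ and inequality (3.8) give
$$
|u^N|\le|u^1|+\frac{C\|\mathbf g\|_1}{1+|\mu|},\qquad|u^1|\le q|u^N|+\frac{C|g^1|}{1+|\mu|}.
$$
Combining these and using $q\le C\alpha$, we find
$$
(1+|\mu|)\bigl(|u^1|+\alpha|u^N|\bigr)\le CQ. \tag{4.5}
$$

Let $\mathbf s=(s^2,\dots,s^N)$. Sum (3.9) over $n$ and multiply by $h$ to get
$$
\eta\,(h\|\mathbf s\|)^2\le h|u^1|^2+|\zeta|\,\|\mathbf g\|\,(h\|\mathbf s\|).
$$
Together with (4.5), this yields $h\|\mathbf s\|\le CQ$. Since $|B_n|\le\gamma h$, formulas (3.11) and (4.5) give $\|\mathcal P_\alpha\mathbf u\|\le CQ$. By (4.2),
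$$
\|p_k(\mathcal T(\mu))\mathbf g\|\le C(\rho+\varepsilon)^k\bigl(\|\mathbf g\|+\alpha\|\mathbf g\|_1\bigr),\qquad\mu\in S_\theta .
$$
Thus $p_k(\mathcal T(\mu))$ has norm at most $C(\rho+\varepsilon)^k(1+\alpha\sqrt N)$. Each of its columns has norm at most $2C(\rho+\varepsilon)^k$.

*General $A$.* The entries of $p_k(\mathcal T(\mu))$ are rational in $\mu$, and by (3.2) they have no poles in $S_\theta$. Substituting $L$ for $\mu$ gives the block matrix $p_k(\mathcal T)$. Applying (4.3) to the whole matrix gives the first bound in (4.4). Applying it to each column, padded with zeros, and using the triangle inequality gives the second. ∎

If $\alpha=O(\sqrt{\tau/T})$, as in [1, Theorem 4.2], then (4.4) is mesh-independent for all initial residuals. It then extends to GMRES($m$) for sufficiently large fixed $m$, as in Theorem 4.1.

If $\alpha$ is fixed and the initial guess is zero, then
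$$
\|\mathbf r_0\|_1\le\|\mathbf r_0\|+T\max_n\|f^{n-1/2}\| .
$$
In particular, for $f=0$ the relative residual of unrestarted GMRES has a mesh-independent bound for every $\alpha\in(0,1)$.

For Hermitian matrices the limiting rate is elementary.

**Corollary 4.1.** *Let $0<a<1<b$, $\kappa=b/a$ and $W=[a-1,b-1]$, and let $\Lambda\subset[a,b]$. This choice of $W$ covers all Hermitian families with $aL\preceq L_n\preceq bL$. Then*
$$
\rho(\Sigma_\alpha)\le\frac{\kappa_\alpha-1}{\kappa_\alpha+1},\qquad\kappa_\alpha=\kappa\,\frac{1+\alpha}{1-\alpha}.
$$
*As $\alpha\to0$, the factor $\rho(\Sigma_\alpha)$ tends to*
$$
\rho_0:=\rho(F(W))=\frac{\sin\bigl(\frac\pi2(1-a)\sigma\bigr)}{\sin\bigl(\frac\pi2(1+a)\sigma\bigr)},\qquad\sigma=\frac{b-1}{b-a}. \tag{4.6}
$$
*Moreover,*
$$
\cos\frac{\pi}{1+\sqrt\kappa}\le\rho_0\le\frac{\kappa-1}{\kappa+1}, \tag{4.7}
$$
*with equality on the left if and only if $ab=1$.*

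*Proof.* Here $F(W)=D[a,1]\cup D[1,b]$, and $\Sigma_\alpha\subset D[a/(1+\alpha),\,b/(1-\alpha)]$. The linear polynomial that vanishes at the centre of this last disc, together with Lemma 4.1(i), gives the first bound.

The set $\Sigma_\alpha$ contains $F(W)$ and lies within distance $\alpha b/(1-\alpha)$ of it. Lemma 4.1 therefore gives $\rho(\Sigma_\alpha)\to\rho(F(W))$.

By (3.5), the variable $z=\sigma+(1-a)\sigma\zeta$ maps the exterior of $F(W)$ onto the strip $0<\Re z<1$. It sends $\lambda=\infty$ to $\sigma$ and $\lambda=0$ to $a\sigma$. Hence we may take
$$
\frac1\Phi=\frac{e^{i\pi z}-e^{i\pi\sigma}}{e^{i\pi z}-e^{-i\pi\sigma}},
$$
and (4.6) follows.

To prove (4.7), write (4.6) as $\rho_0=\tanh(\ell/2)$, where
$$
\ell=\int_{a\sigma}^{\sigma}\frac{\pi\,dx}{\sin\pi x}=\int\frac{\pi x(1-x)}{\sin\pi x}\,dv,\qquad v=\log\frac x{1-x}.
$$
The $v$-interval has length $\log\kappa$. Euler's product for the sine can be rearranged as
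$$
\frac{\sin\pi x}{\pi x(1-x)}=\prod_{j\ge1}\Bigl(1+\frac{x(1-x)}{j(j+1)}\Bigr).
$$
So the integrand is at most $1$, even in $v$, and strictly increasing in $|v|$. The first property gives $\ell\le\log\kappa$, which is the upper bound. The other two show that, for fixed $\kappa$, $\ell$ is least exactly when the interval is centred at $v=0$. This means $(1+a)\sigma=1$, that is, $ab=1$. Then (4.6) equals $\cos(\pi a/(1+a))$ with $a=\kappa^{-1/2}$. ∎

## 5. Sharpness and examples

### 5.1. Lower bounds

The lower bounds hold for three variants of GMRES: right preconditioning in the norm (3.3), and right or left preconditioning in the Euclidean norm. Let $\mathcal K$ denote the corresponding preconditioned matrix. In this subsection, norms of block vectors are those of the chosen variant.

A direct sum of scalar problems with the same $N$ and $\alpha$ is a problem with diagonal spatial matrices. Its summands are orthogonal in each of these norms. The choice of weights in the next proof follows the treatment of normal matrices in [15].

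**Lemma 5.1.** *Fix $k$ and an infinite set $S\subset\mathbb C$. Suppose that for every $\lambda\in S$ and all large $N$ there are a scalar problem and a unit vector $\mathbf x$ such that*
$$
\|(\mathcal K^j-\lambda^jI)\mathbf x\|\to0\quad\text{as }N\to\infty,\qquad j=1,\dots,k. \tag{5.1}
$$
*Then, for every $\varepsilon>0$ and all large $N$, a finite direct sum of these problems has an initial residual $\mathbf r_0\neq0$ with $\|\mathbf r_k\|\ge(E_k(S)-\varepsilon)\|\mathbf r_0\|$.*

*Proof.* The polynomials of degree at most $k$ that obey a given bound at $k+1$ fixed points form a compact set. By the finite intersection property, $E_k(S)$ is therefore the supremum of $E_k(S')$ over finite subsets $S'=\{\lambda_1,\dots,\lambda_l\}$ of $S$ with $l\ge k+1$.

By the minimax theorem,
$$
E_k(S')^2=\max_\beta\ \min_{\deg p\le k,\ p(0)=1}\ \sum_j\beta_j|p(\lambda_j)|^2,
$$
where $\beta$ runs over probability vectors. Mix an optimal $\beta$ with a small multiple of the uniform distribution. We obtain $S'$ and positive weights for which
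$$
\|p\|_\beta:=\Bigl(\sum_j\beta_j|p(\lambda_j)|^2\Bigr)^{1/2}\ge E_k(S)-\varepsilon/2
$$
whenever $\deg p\le k$ and $p(0)=1$.

Take $\mathbf r_0=\bigoplus_j\sqrt{\beta_j}\,\mathbf x_j$, where $\mathbf x_j$ is the vector belonging to $\lambda_j$. Since $\|\cdot\|_\beta$ is a norm on the polynomials of degree at most $k$, (5.1) gives $\|p(\mathcal K)\mathbf r_0\|\ge(1-o(1))\|p\|_\beta$ uniformly in $p$. ∎

**Theorem 5.1.** *Let $\Lambda$ be convex and $\alpha\in(0,1)$. For each of the three variants and each $k$, the supremum of $\|\mathbf r_k\|/\|\mathbf r_0\|$ over all problems satisfying Assumptions 1 and 2 and all $\mathbf r_0$ is at least $\rho(\Sigma_\alpha)^k$. In the norm (3.3), the $k$th root of this supremum tends to $\rho(\Sigma_\alpha)$.*

*Proof.* Unit eigenvectors for the eigenvalues in Lemma 3.3 satisfy (5.1) on a dense subset of $\Sigma_\alpha$. Direct sums preserve the assumptions because $W$ and $\Lambda$ are convex. Lemmas 5.1 and 4.1(i) give the lower bound, and Theorem 4.1 gives the limit. ∎

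The next theorem shows that the worst case does not need specially chosen coefficients. Let $d\in C[0,T]$ be any positive, non-constant function, and put $d_n=d((n-\frac12)\tau)$. Let the reference values $\bar d_N$ converge to a number $\bar d$ strictly between $\min d$ and $\max d$. The arithmetic mean used in [1] has this property. Put $a=\min d/\bar d$ and $b=\max d/\bar d$, and let $0<\alpha_N\le\alpha_0<1$.

For $A_n=d_nA$ and $\bar A=\bar d_NA$, let $R_k(N)$ be the supremum of $\|\mathbf r_k\|/\|\mathbf r_0\|$ for right-preconditioned Euclidean GMRES. The supremum is over all $\mathbf r_0$ and all matrices $A$, of any size, such that the numerical range of $-A$ lies in $S_\theta$.

**Theorem 5.2.** *In this setting let $\theta\in[0,\pi/2)$ and $\rho_\theta=\rho(F(W_\theta))$.*

*(i) $\liminf_{N\to\infty}R_k(N)\ge\rho_\theta^k$ for every $k$.*

*(ii) If $\alpha_N=O(N^{-1/2})$, then for every $\varepsilon>0$ there is $C$ such that $\limsup_{N\to\infty}R_k(N)\le C(\rho_\theta+\varepsilon)^k$ for all $k$.*

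*(iii) If $A$ ranges instead over all normal negative definite matrices, then $R_k(N)\to1$ as $N\to\infty$, for every fixed $k$.*

*Parts (i) and (iii) also hold for the other two variants of GMRES.*

*Proof.* We use wave packets, in the spirit of [16]. Fix $\mu=1+it$ with $t\in\mathbb R$, a number $\delta\in[a,b]$, and $\xi\in(-\pi,\pi)$. Put $\omega=\tan(\xi/2)$ and choose $t_*\in[0,T]$ with $d(t_*)=\delta\bar d$. Consider the scalar problem $L=\mu$, $L_n=\delta_n\mu$, where $\delta_n=d_n/\bar d_N$.

Choose $\lfloor\sqrt N\rfloor$ consecutive indices in $\{2,\dots,N-1\}$ on which $n\tau\to t_*$ uniformly. Let $u^n=e^{in\xi}$ on these indices and $u^n=0$ elsewhere. Except at two indices, where both expressions are $O(1)$, we have
$$
(\mathcal P_\alpha\mathbf u)^n=(1+e^{-i\xi})(i\omega+\mu)u^n,\qquad(\mathcal M\mathbf u)^n=(1+e^{-i\xi})(i\omega+\delta_n\mu)u^n .
$$
Since $\delta_n\to\delta$ uniformly on the support of $\mathbf u$, it follows that $\|(\mathcal M-\lambda\mathcal P_\alpha)\mathbf u\|=o(\|\mathbf u\|)$, where
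$$
\lambda=\frac{i\omega+\delta\mu}{i\omega+\mu}=1+\frac{(\delta-1)(1+it)}{1+i(\omega+t)}. \tag{5.2}
$$

Here $|J|<1$ does not depend on $N$. By (3.2), the matrices $\mathcal M$, $\mathcal P_\alpha$ and $\mathcal P_\alpha^{-1}$ are bounded uniformly in $N$. For this fixed $\mu$, the norm (3.3) is uniformly equivalent to the Euclidean norm. Hence (5.1) holds, with $\mathbf x$ a multiple of $\mathcal P_\alpha\mathbf u$ for right preconditioning and of $\mathbf u$ for left preconditioning.

As $\omega$ varies, (5.2) traces the boundary of $D[1,1+(\delta-1)(1+it)]$, apart from the point $1$. Take $\delta\in\{a,b\}$ and $t=\pm\tan\theta$. By Lemma 3.1 and the maximum principle, the resulting set $S$ has $E_k(S)=E_k(F(W_\theta))$. Lemmas 5.1 and 4.1(i) now prove (i).

For (iii), let $S$ consist of all points (5.2), with $t$ unrestricted. The choice $\delta=b$, $\omega=-bt$ gives $\lambda=b/(1+it(1-b))$, which tends to $0$ as $t\to\infty$. Thus $E_k(S)=1$. The direct sums in Lemma 5.1 have diagonal negative definite $A$, so (iii) follows.

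For (ii), take the curve $\Gamma$ of Lemma 4.1 for $F(W_\theta)$ and $\varepsilon/2$. Choose $a'<a$, $b'>b$ and $\alpha'>0$ so close to $a$, $b$ and $0$ that the corresponding set $\Sigma_{\alpha'}$ lies inside $\Gamma$. This is possible because $\Lambda_\theta\subset F(W_\theta)$. Then $\rho(\Sigma_{\alpha'})\le\rho_\theta+\varepsilon/2$. For large $N$ we have $\delta_n\in[a',b']$ and $\alpha_N\le\alpha'$, so Theorem 4.2 applies with $\varepsilon/2$. ∎

**Remark 5 (real matrices).** The lower bounds persist for real data. Identify $\mathbb C$ with $\mathbb R^2$, so that each complex scalar becomes a real normal $2\times2$ block. Norms are unchanged, and real GMRES minimizes over real polynomials only, so its residual is no smaller. The assumptions are preserved when $W$ and $\Lambda$ are symmetric about the real axis. For $\theta=0$ the resulting $A$ is real symmetric.

Part (iii) shows that [1, Theorem 4.2] does not extend to any such $d$ under its own hypotheses on $A$. This remains so however small $\alpha$ and the variation of $d$ may be.

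### 5.2. Examples

**A time-dependent multiple of a symmetric matrix.** Let $\theta=0$ and $\alpha=O(\sqrt\tau)$. By Theorem 5.2, the number (4.6) is the exact asymptotic worst-case factor. By (4.7), the best reference value is
$$
\bar d=\sqrt{\min d\cdot\max d},
$$
which in general differs from the arithmetic mean. For $\kappa=4$, $9$ and $25$, the optimal factors are $1/2$, $\sqrt2/2$ and $\sqrt3/2$.

For $\alpha=0$ the preconditioned matrix is block triangular with eigenvalues in $[a,b]$, which suggests the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. That prediction is too optimistic. Since $1-\cos(\pi/(1+\sqrt\kappa))\sim\pi^2/(2\kappa)$, the worst-case number of iterations per digit grows linearly in $\kappa$.

**General coercive problems.** Suppose that $-\mathcal L(t)$ is given by sesquilinear forms on a space $\mathcal V\subset L^2(\Omega)$ with
$$
\Re\,\mathfrak a(t;v,v)\ge c_0\|v\|_{\mathcal V}^2,\qquad|\mathfrak a(t;v,w)|\le c_1\|v\|_{\mathcal V}\|w\|_{\mathcal V}.
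$$
Use any conforming Galerkin space, written in an $L^2$-orthonormal basis, and let $\bar A$ be the mean of the $A_n$. If $x$ represents $v$, then $x^*Hx$ and $\Re\,x^*L_nx$ both lie between $\frac\tau2c_0\|v\|_{\mathcal V}^2$ and $\frac\tau2c_1\|v\|_{\mathcal V}^2$. Also $|x^*B_nx|\le\tau c_1\|v\|_{\mathcal V}^2$. Assumption 1 therefore holds with
$$
W=\{w:\ \Re w\ge c_0/c_1-1,\ |w|\le2c_1/c_0\}.
$$
After the normalization in Remark 1, the constants in Theorem 4.1 depend only on $c_1/c_0$, $\alpha_0$ and $\varepsilon$.

This covers the Black–Scholes equation in the log-price variable on a bounded interval with Dirichlet conditions. The volatility may be any function of time bounded above and away from zero, and the interest rate any bounded nonnegative function of time.

## 6. Concluding remarks

Under relative coercivity and boundedness, and a condition on the first step that one solve enforces, the block α-circulant preconditioner remains mesh-robust for time-dependent coefficients of any contrast. The set $\Sigma_\alpha$ takes the place of the annulus of [1], and its conformal map gives the convergence rate in the norm (3.3). For coefficients $d(t)A$ with sectorial $A$, Theorems 4.2 and 5.2 supply the analysis of the time-averaged preconditioner requested in [1] and show that the sector condition cannot be dropped.

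Some questions remain. For non-commuting matrices, our mesh-independent constant refers to the norm (3.3); in the Euclidean norm we obtain the same rate with a mesh-dependent prefactor. For a prescribed $d$ and fixed $\alpha$, the upper and lower bounds meet only as $\alpha\to0$. Finally, we report no numerical experiments, and we have not verified our hypotheses for the degenerate Heston and SABR discretizations tested in [1].
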